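# Tight Complexity Bounds for Probabilistically Robust Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long it takes to guarantee that a counterfactual explanation survives all but a fraction $e^{-t}$ of the plausible shifts of a neural network. Consider fully connected ReLU networks of width $n$ and depth $L$, whose parameters lie in $[-1,1]$ and shift by at most $\delta$, and let $k=n^2L$. Allowing a small slack in the guarantee, certification takes time $\exp(\tilde\Theta(\min\{t,\,n,\,k/(\delta^2t)\}))$, and generating a closest robust explanation takes time $\exp(\tilde\Theta(\min\{n,\,k/(\delta^2t)\}))$. The upper bounds are unconditional, and the lower bounds assume Gap-ETH. Sampling is therefore essentially optimal until $t$ reaches the width. After that point the cost stops growing, and it eventually falls to quasi-polynomial. For generation, the weakest guarantees are already the most expensive.

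## 1 Introduction

A counterfactual explanation (CFX) tells a person rejected by a classifier which change would reverse the decision. A loan applicant may need months to act on this advice, and the bank may update its network in the meantime. *Plausible Model Shifts* (PMS) describe such updates as bounded changes of the parameters [1, 2].

Marzari, Leofante, Cicalese and Farinelli [3] showed that checking robustness against all such shifts is NP-hard. They proposed to certify a fraction $R$ of the shifts instead, and their algorithm AP$\Delta$S does so with about $1/(1-R)$ sampled networks per test. Writing $R=1-e^{-t}$, the cost is about $e^t$, so each further digit of reliability multiplies the work by ten. It is natural to expect that the problem only gets harder as $R$ approaches 1.

We show that this expectation is false, and we determine the true cost. Up to logarithmic factors, the logarithm of the optimal running time is as follows.

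| Reliability level | Certification | Generation |
|---|---|---|
| $1\le t\le n$ | $t$ | $n$ |
| $n\le t\le nL/\delta^2$ | $n$ | $n$ |
| $nL/\delta^2\le t\le k$ | $k/(\delta^2t)$ | $k/(\delta^2t)$ |

In § 4 we prove the lower bounds. We also show that, under SETH, the sample size of AP$\Delta$S is optimal including the constant in the exponent. In § 5 we give two deterministic algorithms that overtake sampling at high reliability and return CFXs with no loss in proximity. In § 6 we combine these results into the main theorem (Theorem 9). The longer proofs are given in full in the supplementary material.

## 2 Related Work

Robust CFXs under PMS have been computed by continuous optimization [1], interval abstractions [2] and sampling [3]. The survey [4] lists the NP-hardness result of [3] as the known complexity for ReLU networks. Wurm [5] proves $\exists\mathbb R$-completeness of an exact verification problem with uncertain parameters. Soltanalian [6] shows that exact input verification remains hard after the parameters are randomly perturbed. None of these hardness results describes the dependence on $R$.

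Rare events of networks have been treated by importance sampling with mixed-integer programming [7] and by asymptotic large deviation principles [8]. The closest relative of our Theorem 3 is [9], where SETH implies that the Monte Carlo rate is optimal for integrating a network over its inputs. To our knowledge, matching bounds as a function of the reliability level were not known.

Several of our tools are borrowed. Sparsifying a vector by sampling is Maurey's method, used algorithmically in [10, 11]. Combining enumeration with linear programming and randomized rounding follows [12]. An analogous trade-off between time and accuracy is known for the free energy of Ising models [13]. Our reduction encodes $S$ bits as correlations of size $S^{-1/2}$ with sign vectors, a device that Golowich [14] uses for games. Protecting a computation by replication goes back to von Neumann [15].

## 3 Background

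**Classification model.** On input $x\in[0,1]^d$, a fully connected ReLU network $\mathcal M_\theta$ computes
$$a_0=(x,1),\qquad z_\ell=W_\ell a_{\ell-1},\qquad a_\ell=(\mathrm{ReLU}(z_\ell),1).$$
It accepts if the scalar $z_L$ is nonnegative, that is, if its sigmoid is at least $0.5$. The last coordinate of $a_\ell$, the *constant unit*, carries the biases. The vector $\theta$ lists all entries of all $W_\ell$, and we assume $\|\theta\|_\infty\le1$.

Every $a_\ell$ has at most $n$ coordinates, so there are at most $N=nL$ neurons and $k=n^2L$ parameters. In complexity statements, $n$ and $L$ are upper bounds on width and depth.

**Robustness to model shifts.** As in [3], a plausible shift moves every parameter by at most $\delta\in(0,1]$, and shifts are counted by volume. Throughout, $U$ denotes a vector of independent uniform variables on $[-1,1]$. We fix a slack $\varepsilon\in(0,1]$, and $t$ is an integer with $1\le t\le k$.

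**Definition 1.** The *failure probability* $p(x',\delta)$ is the probability that $\mathcal M_{\theta+\delta U}$ rejects $x'$. We call $x'$ *robust* if $p(x',\delta)\le e^{-t}$. We call it *strongly robust* if $p(x',\delta')\le e^{-t}/2$ for all $\delta'\in[\delta,(1+\varepsilon)\delta]$.

We write
$$\mu_c=\min\Big\{t,\ n,\ \frac{k}{\delta^2t}\Big\},\qquad \mu_g=\min\Big\{n,\ \frac{k}{\delta^2t}\Big\},\qquad \Lambda=\Big\lceil C_0\ln\frac{k}{\varepsilon\delta}\Big\rceil,$$
where $C_0$ is a large absolute constant. All data are rational, and running times omit factors polynomial in the input length.

**Complexity assumptions.** A 3-CNF is *$g$-far* if every assignment violates at least a fraction $g$ of its clauses. *Gap-ETH* [16, 17] states that, for some $g>0$, no algorithm distinguishes satisfiable from $g$-far formulas with $S$ clauses in time $2^{o(S)}$. *SETH* [18] states that for every $\eta>0$ there is a $q$ such that $q$-SAT on $v$ variables cannot be solved in time $2^{(1-\eta)v}$. We use both for randomized algorithms.

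## 4 Checking Probabilistic Robustness is Hard

We study the two tasks considered in [3], with the slack of Definition 1.

> **Certification Problem (CERT)**
>
> **Input:** $\mathcal M_\theta$, $x'$, $\delta$, $t$.
>
> **Output:** yes if $x'$ is strongly robust, and no if $x'$ is not robust. Otherwise either answer is allowed.

> **Generation Problem (GEN)**
>
> **Input:** $\mathcal M_\theta$, a point $x$, a polytope $\mathcal X\subseteq[0,1]^d$ of admissible explanations, $\delta$, $t$.
>
> **Output:** a robust $x'\in\mathcal X$ that is at least as close to $x$, in $\ell_1$ or $\ell_\infty$, as every strongly robust point of $\mathcal X$. If there is no strongly robust point, the answer "none" is also allowed.

GEN constrains only the behaviour of the shifted models. It solves CERT when $\mathcal X=\{x'\}$.

For the next two theorems, fix rationals $g\in(0,1)$ and $K\ge2$, and put $\delta_0=g/1600$. The constant $c_0>0$ depends only on $g$ and $K$.

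**Theorem 1.** *Let $L\ge3$, let $\phi$ be a 3-CNF with $S\le c_0\mu_c$ clauses, and let $1/S\le\delta\le\delta_0/K$. In randomized time polynomial in $k$, one can construct a network of width at most $n$ and depth at most $L$, and an input $x'$, such that:*

- *if $\phi$ is satisfiable, then $p(x',\delta)>e^{-t}$, with probability at least $0.9$ over the construction;*
- *if $\phi$ is $g$-far, then $p(x',\delta')\le e^{-Kt}$ for all $\delta'\le K\delta$.*

*Proof sketch.* Every weight is shifted, including those that are nominally zero. A rare shift can therefore either encode a satisfying assignment or corrupt the gadget that checks it. We must make corruption much less likely than encoding.

The network is a chain of three-layer blocks. In each block, a slight bias in the shifts encodes an assignment across $m$ neurons, the next layer tests it, and the third raises an alarm if the test fails. No plausible shift can cancel an alarm, and $x'$ is rejected only if no alarm is raised. Corrupting a block has probability $e^{-\Omega(T)}$, where $T$ can be as large as order $m^2/(\delta^2S)$. Encoding an assignment costs an arbitrarily small constant fraction of this exponent. Chaining the blocks gives exponents up to order $k/(\delta^2S)$. The full proof is in § A.1. ∎

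Since $K$ is arbitrary, the same hardness applies to approximating the largest tolerable $\delta$ within any constant factor.

**Theorem 2.** *Let $\phi$ have $S\le c_0n$ clauses and let $\delta\le\delta_0/K$. In randomized time polynomial in $n$, one can construct a box $\mathcal X$ and a network of width at most $n$ with one hidden layer such that:*

- *if $\phi$ is satisfiable, then with probability at least $0.9$ some $x'\in\mathcal X$ has $p(x',\delta')\le e^{-Kn}$ for all $\delta'\le K\delta$;*
- *if $\phi$ is $g$-far, then $p(x',\delta)\ge1-e^{-Kn}$ for every $x'\in\mathcal X$.*

When the width may be a large polynomial in $t$, the constant in the exponent can also be determined.

**Theorem 3.** *Assume SETH, and fix $\delta\le1/8$ and $\eta>0$. No randomized algorithm solves CERT in time $e^{(1-\eta)t}$, even for $L=5$.*

These theorems are proved in § A.2 and § A.3.

## 5 Probabilistic Guarantees Beyond Sampling

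### 5.1 A Deterministic Approach for Narrow Networks

Under a random shift, the layers form a Markov chain in dimension at most $n$. Rounding this chain introduces errors that later layers could amplify. The next lemma absorbs each error into the shift of the following layer.

**Lemma 4.** *Let $a,b\ge0$ be nonzero vectors with at most $n$ coordinates and $\|a-b\|_1\le\tau\|b\|_1$, where $\tau<1$. Let $\|w\|_\infty\le1$, $0<r\le2$ and $r'=r+3\tau$. For every Borel set $E$,*
$$\Pr[(w+rU)\cdot a\in E]\le\frac{(r'/r)^n}{1-\tau}\,\Pr[(w+r'U)\cdot b\in E].$$

*Proof.* The linear map $Av=v+\frac{(a-b)\cdot v}{\|b\|_1}\mathbf 1$ satisfies $(Av)\cdot b=v\cdot a$ and $\det A\ge1-\tau$. On the cube of radius $r$ around $w$ we have $\|v\|_\infty\le3$, so $A$ maps this cube into the cube of radius $r'$. Comparing volumes gives the claim. ∎

We also need the inclusion–exclusion formula, valid for $a$ with $m$ positive entries:
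$$\Pr[a\cdot U\le y]=\frac1{m!\prod_i2a_i}\sum_{J\subseteq[m]}(-1)^{|J|}\Big(y+\|a\|_1-2\sum_{i\in J}a_i\Big)_+^m.\tag{1}$$

**Proposition 5.** *GEN can be solved deterministically in time $\exp(O(n\Lambda))$.*

*Proof.* Put $\tau=\varepsilon\delta/(30k)$. Round all inputs and activations, except constant units, down to the grid $\{0\}\cup\{\frac{\tau}{2n}(1+\frac\tau2)^i:i\ge0\}$. If $a$ lies in the closed cell of the grid point $b$, then
$$\|a-b\|_1\le\tfrac\tau2+\tfrac\tau2\|b\|_1\le\tau\|b\|_1\le\tau\|a\|_1.$$

For an input cell, let $\tilde p$ be the failure probability of the rounded network at radius $\delta+3\tau$. The joint density of all pre-activations is the product of their conditional densities given the preceding layer. Apply Lemma 4 to each factor. Since $(1+\frac1{10k})^k(1-\tau)^{-N}\le1.2$, every $x'$ in the closed cell satisfies
$$p(x',\delta)\le1.2\,\tilde p,\qquad \tilde p\le1.2\,p(x',\delta+6\tau).$$

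Accept the cell if $\tilde p$ is at most a fixed rational threshold in $[0.6e^{-t},0.8e^{-t}]$. Accepted cells contain only robust points, and they cover all strongly robust points. A linear program for each accepted cell finds its closest point in $\mathcal X$.

Activations are at most $(3n)^L$, so each layer has $\exp(O(n\Lambda))$ grid points. Formula (1) gives the transition probabilities, and $\tilde p$ is a product of $L$ transition matrices. ∎

### 5.2 Measuring the Surprise of a Shift

For very rare failures, it suffices to find the least surprising way to fail.

**Definition 2.** For nonzero $a\ge0$, the *surprise* of a deviation $y\in\mathbb R$ is $c_a(y)=-\ln\Pr[|a\cdot U|\ge y]\in[0,\infty]$.

Let $a^\downarrow$ be $a$ sorted in decreasing order. Write $a\prec_wb$ if, for every $j$, the $j$ largest entries of $a$ have sum at most that of the $j$ largest entries of $b$.

**Lemma 6.** *For nonzero $a,b\ge0$ with at most $n$ coordinates:*

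1. *$c_a$ is convex and nondecreasing on $\mathbb R$.*
2. *If $a\prec_wb$, then $c_a\ge c_b$.*
3. *If $\|a^\downarrow-b^\downarrow\|_1\le r$, then $c_a(y-r)\le c_b(y)$.*
4. *For $0<\beta\le1/6$, $c_a(\beta\|a\|_1)\le12n\beta^2+2\ln(1/\beta)$.*
5. *For $0<\tau\le1$, $\Pr[|a\cdot U-y|\le\tau\|a\|_1]\ge\frac\tau2e^{-c_a(|y|)}$.*

*Proof.* The density of $a\cdot U$ is even and log-concave, so its tail is log-concave. As $c_a=0$ on $(-\infty,0]$, item 1 follows.

Item 2 combines two classical facts about sums of i.i.d. symmetric log-concave variables. The probability $\Pr[|a\cdot U|\ge y]$ is nondecreasing in each $a_i\ge0$ [19], and it is Schur-convex in $a$ [20].

Item 3 follows by using the same $U$ for both sorted vectors.

For item 4, give each $U_i$ the density $(1+6\beta u)/2$. Then $a\cdot U/\|a\|_1$ is at most 1 and has mean $2\beta$, so it is at least $\beta$ with probability at least $\beta$. The likelihood ratio has second moment at most $(1+12\beta^2)^n$. By Cauchy–Schwarz, the original probability is at least $\beta^2e^{-12n\beta^2}$.

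For item 5, assume $y\ge0$. The density is nonincreasing on $[y,y+\|a\|_1]$ and vanishes beyond it. The first $\tau$-fraction of this interval therefore holds at least a $\tau$-fraction of the upper tail. ∎

Next we compress activation vectors. Choose a rational $\beta$ with $\frac12\le11\beta\sqrt{k/t}\le1$, and put $\gamma=\varepsilon\delta\beta/64$. A *scale* is a power of two $s\in[1,(2n)^L]$. It determines
$$u=\gamma s/n,\qquad h=\gamma^2s/(5\Lambda).$$

The grid $V_s$ starts with $0,u$ and continues by $v\mapsto v+u\lceil\gamma v/u\rceil$ until it reaches or passes $s$. It has $O(\Lambda/\gamma)$ points, and the gap after $v$ is at most $\gamma v+u$. If $\|a\|_1\le s$, rounding $a$ up to the grid gives a vector $\bar a$ with $\|\bar a-a\|_1\le2\gamma s$. We take $C_0$ large enough that
$$2(n+1+|V_s|)e^{-\Lambda}\le\eta:=\varepsilon/20.\tag{2}$$

**Definition 3.** A *sketch* of layer $\ell<L$ is a triple $\sigma=(s,b,\hat a)$ consisting of a scale and two vectors of the same length as $a_\ell$:

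- $b$ is sorted, has entries in $V_s$, and satisfies $s/2<\|b\|_1\le2s$;
- $\hat a$ has entries in $\{0,h\}\cup\{v\in V_s:v>h\}$ and satisfies $\|\hat a\|_1\le3s$.

A vector $a$ with $s/2<\|a\|_1\le s$ *matches* $\sigma$ if $\bar a^\downarrow=b$, if $\bar a_j=\hat a_j$ whenever either exceeds $h$, and if $\|W_{\ell+1}(\bar a-\hat a)\|_\infty\le\gamma s$. In that case $a$ belongs to the polytope
$$P(\sigma)=\{a\ge0:\ a\prec_wb,\ \ \|W_{\ell+1}(a-\hat a)\|_\infty\le3\gamma s\}.$$

Thus $\hat a$ predicts the means of the next layer, while $b$ predicts the law of its noise.

**Lemma 7.** *Each layer has $\exp(O(\Lambda^2/\gamma^2))$ sketches. Every activation vector arising under a shift of radius at most $\delta$ matches one of them.*

*Proof.* There are at most $(n+1)^{|V_s|}$ choices of $b$, and $\hat a$ has at most $15\Lambda/\gamma^2$ nonzero entries. This gives the count.

Let $X$ have independent nonnegative coordinates, each either constant or contained in $[0,h]$, with $\|\mathbb EX\|_1\le2s$. For $\|w\|_\infty\le1$, the variance of $w\cdot X$ is at most $2sh$. Bernstein's inequality gives
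$$\Pr[|w\cdot(X-\mathbb EX)|>\gamma s]\le2e^{-\gamma^2s/(5h)}=2e^{-\Lambda}.\tag{3}$$

Since $1\le\|a_\ell\|_1\le2n\|a_{\ell-1}\|_1$ and $\|a_0\|_1\le n$, every activation vector $a$ has a scale. Independently replace each $\bar a_j\le h$ by $h$ with probability $\bar a_j/h$, and by 0 otherwise. Apply (3) to the rows of $W_{\ell+1}$ and to $\mathbf 1$. By (2), some outcome is a suitable $\hat a$. ∎

### 5.3 The Least-Surprise Algorithm

We build a layered graph whose nodes are sketches. Let $I_0=(-\infty,0]$. For a positive grid value $v$ with predecessor $v^-$, let $I_v=[v^-,v]$. Given a sketch $\sigma=(s,b,\hat a)$ of layer $\ell-1$, the *price* $\kappa_\sigma(j,I)$ of moving neuron $j$ of layer $\ell$ into the interval $I$ is
$$c_b\Big(\frac{\operatorname{dist}((W_\ell\hat a)_j,\,I)-3\gamma s}{\delta}\Big),$$
rounded down by at most 1 to a nonnegative rational when finite. The entries of $b/u$ are integers of size $O(n/\gamma)$. Grouping the terms of (1) by subset sum therefore computes each price in time polynomial in $n/\gamma$.

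Let $\sigma'=(s',b',\hat a')$ be a sketch of layer $\ell$ with $s'\le8ns$ and threshold $h'$. The length of the edge $\sigma\to\sigma'$ is the value of a linear program. Its variables are the probabilities $\Pr[X_j=v]$, for each coordinate $j$ of $a_\ell$ and each $v\in V_{s'}$. It minimizes the expected total price $\sum_j\mathbb E\,\kappa_\sigma(j,I_{X_j})$ of the neurons, subject to:

- the coordinate of the constant unit equals 1 rounded up to $V_{s'}$;
- $X_j=\hat a'_j$ if $\hat a'_j>h'$, and $X_j\le h'$ otherwise;
- for every $v$, the expected number of coordinates equal to $v$ is the multiplicity of $v$ in $b'$;
- $\|W_{\ell+1}(\mathbb EX-\hat a')\|_\infty\le\gamma s'$.

Values of infinite price are forbidden, and infeasible programs have value $\infty$. Each sketch $\sigma$ of layer $L-1$ is joined to a sink by an edge of length $\kappa_\sigma(1,I_0)$.

> **Algorithm 1: Least Surprise**
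>
> **Input:** $\mathcal M_\theta$, $x$, $\mathcal X$, $\delta$, $t$.
>
> 1. Build the graph of sketches.
> 2. Compute the distance $D(\sigma)$ from each sketch $\sigma$ of layer 0 to the sink.
> 3. For each $\sigma$ with $D(\sigma)\ge(1+\varepsilon/4)t$, find by linear programming the point $x'\in\mathcal X$ closest to $x$ with $(x',1)\in P(\sigma)$.
> 4. **Return** the closest point found, or "none".

**Proposition 8.** *There is an absolute constant $C_1$ such that, for $t\ge C_1N\Lambda/\varepsilon$, Algorithm 1 solves GEN deterministically in time $\exp\big(O(\Lambda^2k/(\varepsilon^2\delta^2t))\big)$.*

*Proof sketch.* In a randomly shifted network, the surprises of the neurons are independent standard exponential variables, whatever the weights are. A failing run has total surprise at least $D(\sigma)$, which bounds the failure probability from above.

Conversely, a short path can be rounded to a trajectory that the network follows with non-negligible probability at radius $(1+\varepsilon)\delta$. Correcting the sketching errors costs only about $\varepsilon k\beta^2$ additional surprise. A larger $t$ can pay for a larger $\beta$, hence for coarser sketches. The full proof is in § A.4. ∎

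## 6 Weak vs Strong Guarantees

Let $g$ be the constant of Gap-ETH, and let $\mu$ be $\mu_c$ or $\mu_g$. A *regime* for $\mu$ is a sequence of parameters $(n,L,\delta,t)_i$, computable in time $2^{o(i)}$, with
$$\mu=\Theta(i),\qquad k\le2^{o(i)},\qquad L\ge3,\qquad \mu^{-1/2}\le\delta\le\delta_0/2.$$
The condition on $k$ ensures that $e^{\mu}$ is superpolynomial in the size of the network.

**Theorem 9.** *CERT has a randomized algorithm with running time $\exp(O(\varepsilon^{-2}\Lambda^2\mu_c))$. GEN has a deterministic algorithm with running time $\exp(O(\varepsilon^{-2}\Lambda^2\mu_g))$. Under Gap-ETH, there is no regime in which a randomized algorithm solves CERT in time $e^{o(\mu_c)}$, or GEN in time $e^{o(\mu_g)}$.*

*Proof.* If $t\ge C_1N\Lambda/\varepsilon$, use the faster of Propositions 5 and 8. Otherwise $\mu_g=\Omega(\varepsilon n/\Lambda)$, and Proposition 5 suffices.

CERT can also be solved with $O(e^t)$ samples, by a Chernoff bound. Polynomially many random bits per parameter are enough, because the output is piecewise affine in each single parameter, with at most $n^L$ pieces.

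For the lower bounds, take a formula with $S$ clauses and choose $i=O(S)$ with $c_0\mu\ge S$. For large $S$ we have $\delta\ge1/S$. Theorem 1 with $K=2$ then settles CERT. It also settles GEN when $t\ge n$, since then $\mu_g=\mu_c$. When $t<n$, use Theorem 2. In each case, the stated running time would distinguish satisfiable from $g$-far formulas in time $2^{o(S)}$. ∎

For example, fix the depth and a small $\delta$, and let $t=\lceil n^b\rceil$ with $0<b<2$. The optimal certification time is then $\exp(n^{\min\{b,\,2-b\}+o(1)})$. A failure probability of $e^{-n^{3/2}}$ is about as easy to certify as one of $e^{-\sqrt n}$, and both are much easier than $e^{-n}$.

At a fixed level such as $R=0.995$, used in [3], certification is polynomial. Generation at that level needs time exponential in the width, even with one hidden layer.

## 7 Conclusions

We characterized the cost of probabilistic robustness under PMS for all levels $1\le t\le k$, up to logarithmic factors in the exponent. Sampling is the right tool up to $t\approx n$. Beyond that level, deterministic algorithms are faster.

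The algorithms are not intended as practical tools. They use full connectivity, independent shifts, bounded parameters and the slack $\varepsilon$. Natural next steps are to remove the logarithmic factors and to treat shared weights, for which the surprises of different neurons are no longer independent.

## A Supplementary Material

### A.1 The proof of Theorem 1

The letters $c,C$ denote positive constants depending only on $g$ and $K$. We choose an integer $G$ sufficiently large in terms of them, and then choose $c_0$ sufficiently small. Put $\vartheta=16\delta_0=g/100$.

Pad $\phi$ to $v=4S+1$ variables. Let $\nu$ be the expected absolute value of the average of $v$ independent uniform signs. Khintchine's inequality gives $\nu\ge1/\sqrt{10S}$. Put $\rho=\nu/G$.

**Parameters.** We need a multiple $m$ of $14S$ with $G^9S\le m\le(n-1)/2$, an integer $1\le B\le L/3$, and a rational $\lambda>0$, such that $T=m^2\lambda^2/\delta^2$ satisfies
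$$T\ge G^6m,\qquad \lambda\le\min\{\rho,\ G\delta/3\},\qquad Gt\le BT\le2Gt.\tag{4}$$

For each admissible $m$, the first two conditions allow an interval of values of $T$ whose endpoints have ratio at least 4. Consecutive choices of $m$, or of $B$, differ by a factor at most 2. The attainable values of $BT$ therefore form an interval. Its lower end is at most $2G^{15}S\le Gt$. Taking $m\ge n/3$ and $B\ge L/5$, its upper end is at least
$$\frac k{45}\min\Big\{\frac1{10G^2S\delta^2},\ \frac{G^2}9\Big\}\ge2Gt.$$
Here we used $S\le c_0\mu_c$ and $t\le k$. So (4) can be met.

**States.** The *state* of a layer is the probability vector $q=a/\|a\|_1$. At radius $\delta'\le K\delta$, a neuron of the next layer with nominal weights $w$ has normalized pre-activation
$$z/\|a\|_1=w\cdot q+\xi,\qquad \xi=\delta'U\cdot q,\qquad|\xi|\le\delta_0.$$
The next state is proportional to the ReLUs of these values, extended by $1/\|a\|_1\le1$ for the constant unit. Since $q$ sums to 1, we can add a constant to $w\cdot q$ by adding it to every weight.

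**Clause gadget.** Let $X\in\mathbb R^v$ and $r\ge0$. For a clause, let $l_1,l_2,l_3$ be the values $\pm X_i$ of its literals. Associate with it 14 linear forms and coefficients:

| Form | $\pm l_i$ | $\pm l_i-r$ | $-r-l_1-l_2-l_3$ | $r$ |
|---|---|---|---|---|
| Coefficient | $-1$ | $2$ | $1$ | $3$ |

The sum of their ReLUs, weighted by these coefficients, is the *defect*
$$\sum_{i=1}^3\big||l_i|-r\big|+(-r-l_1-l_2-l_3)_+.$$
The unweighted sum lies between $r$ and $4r$ plus twice the defect. The defect is at least $2r$ if all $l_i\le0$. It vanishes if $X=r\chi$ and $\chi\in\{\pm1\}^v$ satisfies the clause.

Let $\bar D$ and $\bar M$ be the weighted and unweighted sums over all $14S$ forms, divided by $14S$. Then
$$r/14\le\bar M\le2r/7+2\bar D,\qquad\text{and}\qquad\bar D\ge gr/7\ \text{ if $\phi$ is $g$-far.}\tag{5}$$

**The network.** The input is $x'=\mathbf 1\in\mathbb R^m$. Every hidden layer has $m$ *work* neurons and $m$ *alarm* neurons. Let $\omega(q)$ be the mass that $q$ puts on the alarm neurons and the constant unit. Draw $H\in\{\pm1\}^{m\times v}$ uniformly. Assign each of the $14S$ forms to equally many indices $j\in[m]$, and write $f_j$ and $e_j$ for the form and coefficient of $j$. With sums over the work neurons, set
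$$X_i=\sum_jH_{ji}q_j,\qquad r=\rho\sum_jq_j,\qquad F=\omega+\frac13\sum_je_jq_j.$$
A *block* consists of three layers, with the following nominal values $w\cdot q$ in terms of the preceding state.

| Layer | Work neuron $j$ | Alarm neuron |
|---|---|---|
| Guess | $\lambda$ | $\omega-\vartheta$ |
| Test | $f_j(X,r)/8$ | $\omega-\vartheta$ |
| Reset | $2\delta_0$ | $F-\vartheta$ |

We chain $B$ blocks. The last reset layer is replaced by a single one of its alarm neurons, which is the output. All weights lie in $[-1,1]$.

**Lemma 10 (Alarm).** *If some state has $\omega\ge3/4$, or some test state has $F\ge2\vartheta$, then the output is positive for all shifts of the later layers.*

*Proof.* Suppose $\omega\ge3/4$. The next alarm neurons have normalized value at least $\frac34-\frac1{12}-\vartheta-\delta_0\ge\frac12$. The next work neurons have value at most $\frac18+\delta_0\le\frac16$. Hence $\omega\ge3/4$ persists.

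If $F\ge2\vartheta$, the reset layer has alarm values at least $15\delta_0$ and work values at most $3\delta_0$. Its state therefore has $\omega\ge3/4$, or it is the output and is positive. ∎

**Lemma 11 (Test).** *Suppose the state entering a test layer has $r\ge\rho/4$. Let $\bar\xi$ be the average of $|\xi_j|$ over the work neurons of the test layer. The resulting test state has the following properties.*

1. *If $\bar D\ge gr/7$ and $\bar\xi\le\delta_0\rho$, then $F\ge2\vartheta$.*
2. *If $\bar D+\bar\xi\le C\rho/G$ and the alarm neurons are off, then $F\le\vartheta/2$.*

*Proof.* Let $y_j$ be the normalized work activations, and let $\hat D$ and $\hat M$ be the averages of $e_jy_j$ and $y_j$. Then
$$|\hat D-\bar D/8|\le3\bar\xi,\qquad|\hat M-\bar M/8|\le\bar\xi,\qquad F=\omega+(1-\omega)\frac{\hat D}{3\hat M}.$$
In case 1, $\bar\xi\le\bar D/48$, and (5) gives $\bar M\le4\bar D/g$. So $\hat D\ge\bar D/16$ and $\hat M\le\bar D/g$, whence $F\ge g/48\ge2\vartheta$.

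In case 2, $\hat M\ge\rho/500$ and $\hat D\le C\rho/G$. Only the constant unit contributes to $\omega$, so $\omega\le500/(m\rho)\le C/G$. Thus $F\le C/G\le\vartheta/2$. ∎

Call a state *spread* if $\|q\|_2^2\le2/(\delta_0m)$. Call a layer *calm* if its noise vector satisfies $\|\xi\|_2\le\delta_0\lambda\sqrt m$.

**Lemma 12 (Noise).** *After a spread state, the next layer is calm except with probability at most $\frac12e^{-cT}$.*

*Proof.* The at most $2m$ noises are independent and sub-Gaussian with variance proxy $\sigma^2=2K^2\delta^2/(\delta_0m)$. Hence $\mathbb Ee^{\xi_j^2/(4\sigma^2)}\le\sqrt2$. Markov's inequality bounds the probability by $2^m\exp(-\delta_0^3T/(8K^2))$, and $T\ge G^6m$. ∎

A *start state* is the state of the input or of a reset layer. In a reset layer, all normalized activations are at most 2, and the work activations are at least $\delta_0$. Whatever happened earlier, a start state is therefore spread and has $\|a\|_1\ge\delta_0m$. In the following guess layer, the normalized value of the constant unit is at most
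$$\frac1{\delta_0m}\le\frac1S\le\delta\le\lambda\sqrt m.\tag{6}$$

**If $\phi$ is $g$-far, failures are very rare.** Condition on any start state, and put $\omega_+=(\omega-\vartheta)_+$. Suppose the guess layer is calm. Its normalized activation vector has $\ell_1$ norm at least $m(\lambda+\omega_+)/2$. By (6), its $\ell_2$ norm is at most $3\sqrt m(\lambda+\omega_+)$. So the guess state is spread.

Either this state has $\omega\ge3/4$, or it has $r\ge\rho/4$. In the second case a calm test layer gives $F\ge2\vartheta$, by (5), Lemma 11 and $\lambda\le\rho$.

By Lemma 12, each block thus triggers Lemma 10 except with conditional probability at most $e^{-cT}$. Consequently
$$p(x',\delta')\le e^{-cBT}\le e^{-cGt}\le e^{-Kt}.$$

**If $\phi$ is satisfiable, failures are not too rare.** Let $\chi\in\{\pm1\}^v$ satisfy $\phi$, and put $s_j=\operatorname{sign}(\sum_iH_{ji}\chi_i)$. Then $\mathbb E[H_{ji}s_j]=\nu\chi_i$. Write $\langle\cdot\rangle$ for the average over $j\in[m]$, and $\operatorname{avg}_i$ for the average over the variables of the $3S$ literal occurrences. The rows of $H$ are independent, so each of the three terms below has expectation at most $1/\sqrt m$. With probability at least $0.9$,
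$$|\langle s_j\rangle|+\operatorname{avg}_i\Big(|\langle H_{ji}\rangle|+|\langle H_{ji}s_j\rangle-\nu\chi_i|\Big)\le\frac{30}{\sqrt m}.\tag{7}$$
Fix such an $H$, and work at radius $\delta$.

Call a start state *clean* if $\omega\le\vartheta/2$. The input state is clean. Condition on a clean start state, so that the alarm neurons of the guess layer are surely off.

Tilt every variable $U$ entering work neuron $j$ of the guess layer to the density $(1+bs_ju)/2$, where $b=3\lambda/(G\delta)\le1$. The likelihood ratio has second moment at most
$$(1+b^2/3)^{m(2m+1)}\le e^{9T/G^2}.\tag{8}$$
Under the tilt, the noises $\xi_j$ are independent. They have mean $\lambda s_j/G$ and standard deviation at most $C\delta/\sqrt m\le C\lambda/G^3$.

Put $y_j=\mathrm{ReLU}(\lambda+\xi_j)/\lambda$. Its law depends on $j$ only through $s_j$. Since ReLU is 1-Lipschitz,
$$\mathbb Ey_j=A_0+A_1s_j,\qquad|A_0-1|+|A_1-1/G|\le C/G^3,\qquad\operatorname{Var}y_j\le C/G^6.$$
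By independence, $\langle H_{ji}y_j\rangle$ has standard deviation at most $1/\sqrt m\le C\rho/G$. Together with (7), this gives
$$\mathbb E\Big[\operatorname{avg}_i|\langle H_{ji}y_j\rangle-\rho\chi_i|+\rho\,|\langle y_j\rangle-1|\Big]\le C\rho/G,\qquad\mathbb E\langle y_j^2\rangle\le2.$$

With tilted probability at least $3/4$, the bracket is at most $8C\rho/G$ and $\langle y_j^2\rangle\le16$. On this event $\langle y_j\rangle\ge1/2$. By (6), the guess state is then spread and has $\omega\le2/\sqrt m\le\vartheta/2$. In particular $r\ge\rho/4$, and the alarm neurons of the test layer are off.

Moreover, $(X,r)$ equals $\big((\langle H_{ji}y_j\rangle)_i,\ \rho\langle y_j\rangle\big)$ times a factor at most 2. The defects are homogeneous and Lipschitz, and they vanish at $(\rho\chi,\rho)$. Hence $\bar D\le C\rho/G$.

The test layer has $\mathbb E\bar\xi\le C\delta/\sqrt m\le C\rho/G^3$. So, with conditional probability at least $3/4$, Lemma 11 gives $F\le\vartheta/2$. The next alarm neurons then have negative pre-activations. The block therefore ends in a clean start state, or in a negative output if it is the last block.

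This outcome has tilted probability at least $1/2$. By (8) and Cauchy–Schwarz, its true probability is at least $\frac14e^{-9T/G^2}\ge e^{-10T/G^2}$. Multiplying over the blocks,
$$p(x',\delta)\ge e^{-10BT/G^2}\ge e^{-20t/G}>e^{-t}.\qquad∎$$

### A.2 The proof of Theorem 2

Use the notation of § A.1, with an admissible $m\ge n/3$, but now set $\rho=\nu/3$ and $\lambda=\rho/G$. We still have $T\ge G^6m$ and $m\rho\ge G$, so Lemmas 11 and 12 apply.

Let $\mathcal X=[\frac12,1]^m$. The inputs act as work neurons and feed a test layer without alarm neurons. The output has nominal value $\vartheta-F$.

Every input state is spread and has $r\ge\rho/4$. The test layer is therefore calm except with probability at most $e^{-cT}\le e^{-Kn}$.

If $\phi$ is $g$-far, a calm test layer gives $F\ge2\vartheta$, and hence rejection, for every input.

If $\phi$ is satisfiable and (7) holds, take $x'_j=\frac34(1+s_j/3)$. Then $(X,r)$ is a bounded multiple of
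$$\Big(\big(\langle H_{ji}\rangle+\tfrac13\langle H_{ji}s_j\rangle\big)_i,\ \rho\big(1+\tfrac13\langle s_j\rangle\big)\Big).$$
By (7), $\bar D\le C/\sqrt m\le C\rho/G$. A calm test layer now gives $F\le\vartheta/2$, and hence acceptance. ∎

### A.3 The proof of Theorem 3

Let $\phi$ be a CNF with $v$ variables and polynomially many clauses. Take $x'=0$ and a first layer of $v$ neurons with zero parameters. At radius $\delta'\le2\delta$, their activations are the independent variables $y_i=\mathrm{ReLU}(\delta'U_i)$.

Put $\tau=\delta/(4v)$. Give the positive literal of variable $i$ the score $(y_i/\tau-1)_+$, and its negative literal the score $(1-y_i/\tau)_+$. Define
$$\Phi(y)=-\tfrac12+\sum_{\text{clauses}}\big(1-\text{sum of the scores of the clause's literals}\big)_+.$$
If $\phi$ is unsatisfiable, the assignment given by $y_i>\tau$ violates a clause, so $\Phi\ge1/2$ for every $y$. If $\phi$ has a satisfying assignment, then $\Phi=-1/2$ whenever $y_i\ge2\tau$ for its true variables and $y_i=0$ for its false ones. At radius $\delta$, this event has probability at least $2^{-v}(1-\frac1{2v})^v\ge2^{-v-1}$.

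It remains to compute $\Phi$ reliably. Let $s=1+\sum_iy_i$. The second layer has $v+2$ groups of $M$ neurons, with nominal values $(s+y_i)/2$, $(s+1)/2$ and $s/2$. All its weights are $1/2$ or 1. Its noise is at most $s/4$, so ReLU acts as the identity. By Hoeffding's inequality, each group mean is within $sM^{-1/4}$ of its nominal value, except with probability $2e^{-\sqrt M/2}$.

The numbers $y_i$ and 1 are twice the differences of these nominal values. So $\Phi$ is computed from them by a bias-free three-layer ReLU network whose width and weights are at most some $Q=\operatorname{poly}(v)$. Replace each of its hidden units by $M\ge Q$ copies, connect the copies completely, and divide all weights by $Q$.

Measure layer $\ell\ge2$ in units of $(M/Q)^{\ell-2}$. Each later pre-activation is then the intended linear function of the preceding group means, plus the noise $(Q/M)\delta'U\cdot a$. Here $a$ has at most $QM+1$ entries, all surely bounded by a polynomial in $v$ that does not depend on $M$. By Hoeffding's inequality, each noise is at most $\operatorname{poly}(v)M^{-1/4}$, except with probability $2e^{-\sqrt M/2}$.

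Errors grow by a factor at most $Q^2$ per layer. For a large enough $M=\operatorname{poly}(v)$, and conditionally on any $y$, the rescaled output is thus within $1/4$ of $\Phi(y)$, except with probability $e^{-10v}$.

Take $t=\lceil(v+3)\ln2\rceil$. If $\phi$ is unsatisfiable, $x'$ is strongly robust. If $\phi$ is satisfiable, $p(x',\delta)\ge2^{-v-2}>e^{-t}$. Since $e^t=O(2^v)$, a running time of $e^{(1-\eta)t}$ would contradict SETH. ∎

### A.4 The proof of Proposition 8

The running time follows from Lemma 7, since $\gamma^{-2}=O(k/(\varepsilon^2\delta^2t))$. The condition $a\prec_wb$ bounds sums of largest entries, so it has a linear formulation of polynomial size. Recall that $\eta=\varepsilon/20$.

**Every returned point is robust.** Let $(x',1)\in P(\sigma_0)$, and shift the network at radius $\delta$. Let $U_{\ell j}$ be the row of $U$ entering neuron $j$ of layer $\ell$, and define
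$$Y_{\ell j}=c_{a_{\ell-1}}(|U_{\ell j}\cdot a_{\ell-1}|).$$
Given the earlier layers, the variables $e^{-Y_{\ell j}}$ are independent and uniform on $[0,1]$. Hence all the $Y_{\ell j}$ are independent standard exponentials, as in Fisher's method for combining p-values.

Consider a rejecting run. For $1\le\ell<L$, choose a sketch $\sigma_\ell$ matched by $a_\ell$. Then $a_\ell\in P(\sigma_\ell)$ for all $0\le\ell<L$. The scales satisfy $s_\ell<2\|a_\ell\|_1\le8ns_{\ell-1}$. The deterministic vector $X=\bar a_\ell$ is feasible for the edge $\sigma_{\ell-1}\to\sigma_\ell$.

Write $\sigma_{\ell-1}=(s,b,\hat a)$. If $z_{\ell j}\in I$, then
$$\delta\,|U_{\ell j}\cdot a_{\ell-1}|\ge\operatorname{dist}((W_\ell\hat a)_j,I)-3\gamma s.$$
Items 1 and 2 of Lemma 6 give $Y_{\ell j}\ge\kappa_{\sigma_{\ell-1}}(j,I)$. Apply this with $I=I_{X_j}$ for hidden neurons and $I=I_0$ for the output. A rejecting run thus has $\sum Y_{\ell j}\ge D(\sigma_0)$. Since $\mathbb Ee^{(1-\eta)Y_{\ell j}}=1/\eta$,
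$$p(x',\delta)\le\eta^{-N}e^{-(1-\eta)D(\sigma_0)}.$$
If $D(\sigma_0)\ge(1+\varepsilon/4)t$, this is at most $\exp(-t-3\varepsilon t/16+N\ln(1/\eta))$. For large $C_1$, it is at most $e^{-t}$.

**Every strongly robust point is considered.** Let $(x',1)$ match $\sigma_0$, and suppose $D(\sigma_0)<(1+\varepsilon/4)t$. We show that $p(x',\delta')>e^{-t}$ for $\delta'=(1+\varepsilon)\delta$. Fix a shortest path $\sigma_0,\dots,\sigma_{L-1}$ to the sink.

*Step 1: rounding the path.* Let $1\le\ell<L$ and $\sigma_\ell=(s,b,\hat a)$. Draw $X$ with independent coordinates from an optimal solution for the edge entering $\sigma_\ell$. By (3),
$$\|W_{\ell+1}(X-\hat a)\|_\infty\le2\gamma s,\tag{9}$$
except with probability $2ne^{-\Lambda}$.

Let $N_X(y)$ and $N_b(y)$ count the entries of $X$ and $b$ that exceed $y$. Then $\mathbb EN_X(y)=N_b(y)$, and $N_X(y)$ is deterministic for $y\ge h$. Only $|V_s|$ thresholds matter. By Bernstein's inequality,
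$$|N_X(y)-N_b(y)|\le\sqrt{2\Lambda N_b(y)}+\Lambda\quad\text{for all }y\ge0,$$
except with probability $2|V_s|e^{-\Lambda}$. In that case Cauchy–Schwarz gives
$$\|X^\downarrow-b\|_1=\int_0^h|N_X(y)-N_b(y)|\,dy\le\sqrt{2\Lambda h\|b\|_1}+\Lambda h\le\gamma s.\tag{10}$$

By (2), both (9) and (10) hold with probability at least $1-\eta$. Prices are nonnegative, so some outcome $X^\ell$ satisfies both and has total price at most the edge length divided by $1-\eta$. Fix such an outcome in every hidden layer.

Assign to neuron $j$ of layer $\ell$ the interval $I_{X^\ell_j}$, and to the output the interval $I_0$. Their prices $\kappa_{\ell j}$ sum to at most $D(\sigma_0)/(1-\eta)$. The *target* $z^*_{\ell j}$ is the point of the assigned interval closest to the mean predicted by $\sigma_{\ell-1}$.

*Step 2: staying near the path.* Say that $a_\ell$ is *near* $\sigma_\ell=(s,b,\hat a)$ if
$$\|a_\ell^\downarrow-b\|_1\le6\gamma s,\qquad\|W_{\ell+1}(a_\ell-\hat a)\|_\infty\le7\gamma s.$$
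This implies $s/4\le\|a_\ell\|_1\le3s$. The input is near $\sigma_0$.

Suppose every pre-activation of a hidden layer $\ell$ is within $u=\gamma s/n$ of its target. Then each coordinate of $a_\ell$ differs from $X^\ell_j$ by at most $\gamma X^\ell_j+2u$. So $\|a_\ell-X^\ell\|_1\le5\gamma s$, and by (9) and (10), $a_\ell$ is near $\sigma_\ell$.

*Step 3: the probability of hitting the targets.* Condition on $a=a_{\ell-1}$ being near $\sigma_{\ell-1}=(s,b,\hat a)$. For neuron $j$, put
$$y=|z^*_{\ell j}-(W_\ell a)_j|,\qquad y_0=\frac{|z^*_{\ell j}-(W_\ell\hat a)_j|-3\gamma s}{\delta}-6\gamma s.$$
Item 3 of Lemma 6 gives $c_a(y_0)\le\kappa_{\ell j}+1$. Also,
$$y/\delta\le y_0+16\gamma s/\delta\le y_0+\varepsilon\beta\|a\|_1.$$
Dividing by $1+\varepsilon$ and using items 1 and 4,
$$c_a(y/\delta')\le\frac{\kappa_{\ell j}+1}{1+\varepsilon}+\varepsilon\big(12n\beta^2+2\ln(1/\beta)\big).\tag{11}$$

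Put $\tau_\ell=\gamma s_\ell/(6ns_{\ell-1})$, which is at most 1 because $s_\ell\le8ns_{\ell-1}$. Since $\delta'\|a\|_1\le6s_{\ell-1}$, item 5 shows that a hidden neuron lands within $\gamma s_\ell/n$ of its target with probability at least $\frac{\tau_\ell}2e^{-c_a(y/\delta')}$. The output falls strictly below its target, and is then negative, with probability at least $\frac12e^{-c_a(y/\delta')}$.

The neurons of a layer are conditionally independent. The scales telescope, and $s_0\le2n$, so
$$\prod_{\ell=1}^{L-1}(\tau_\ell/2)^n\ge\Big(\frac{\gamma}{12n}\Big)^{N}=e^{-O(N\Lambda)}.$$
Summing (11) over all neurons therefore yields
$$-\ln p(x',\delta')\le\frac{D(\sigma_0)}{(1-\eta)(1+\varepsilon)}+12\varepsilon k\beta^2+O(N\Lambda).$$
The first term is at most $(1-\varepsilon/3)t$, and the second is at most $\varepsilon t/10$. For large $C_1$, the third is at most $\varepsilon t/10$. Hence $p(x',\delta')>e^{-t}$, and $x'$ is not strongly robust.

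By Lemma 7, every strongly robust point therefore lies in the polytope of a sketch examined in step 3 of Algorithm 1. The returned point is at least as close to $x$ as any such point of $\mathcal X$. ∎
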